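# How the number of terms in the quadratic operator affects large-update IPMs for convex quadratic SDO without equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point methods for convex quadratic semidefinite optimization are often analyzed for operators \(\Omega(X)=\sum_{i=1}^qH_i^TXH_i\), but \(q\) does not enter the resulting complexity bounds. We show that it affects the exponent of \(n\). Suppose that there are no equality constraints and that \(\Omega\) is positive definite with condition number at most \(\kappa\). With a new default step size, the large-update method based on a trigonometric kernel function needs \(O(n^{1/2-\delta}\log n\log(n/\varepsilon))\) iterations, where \(\delta=c/(\sqrt\kappa\log(2q+2))\), \(c>0\) is absolute, and the implied constant depends on \(\kappa\). For a class of step size rules containing the usual default rule and ours, this order of \(\delta\) is optimal when \(\kappa\ge2\) and \(q\ge5\). For fixed \(\kappa>1\) and \(q\to\infty\), the optimal \(\delta\) is asymptotic to \(\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big/\log q\). For the same rules, either \(2n-3\) terms or a single equality constraint can force order \(\sqrt n\log(1/\varepsilon)\) iterations as \(\varepsilon\to0\), for every \(\kappa>1\).

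## 1. Introduction

Kernel functions brought the complexity of large-update interior-point methods (IPMs) within a factor \(\log n\) of the small-update bound \(O(\sqrt n\log(n/\varepsilon))\) [5]. The analysis was carried over to convex quadratic semidefinite optimization (CQSDO) in [3, 4]. Xie, Luo and Hu [1] did this for the trigonometric kernel function of Bouafia et al. [2],
\[
\psi_p(t)=\frac{t^2-1}{2}+\frac{4}{\pi p}\bigl(h(t)^p-1\bigr),\qquad h(t)=\tan\frac{\pi}{2t+2},\qquad p\ge2. \tag{1}
\]
They obtained \(O(p\,n^{(p+2)/(2p+2)}\log(n/\varepsilon))\) iterations, which is \(O(\sqrt n\log n\log(n/\varepsilon))\) when \(p\) has order \(\log n\).

For convenience, the quadratic operator in [1] is taken to be
\[
\Omega(X)=\sum_{i=1}^qH_i^TXH_i,\qquad q\le n^2. \tag{2}
\]
The analysis uses only that \(\Omega\) is positive semidefinite. We ask whether the form (2) makes the problem easier for the algorithm, and how the answer depends on \(q\). Small values of \(q\) are natural. For example, minimizing a sum of \(q\) weighted distances \(\|H_i^{1/2}(X-B_i)H_i^{1/2}\|_F^2\) over \(X\succeq0\) leads to (2).

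We answer the question for problems without equality constraints in which \(\Omega\) has condition number at most \(\kappa\). The factor \(n^{1/2}\) can then be replaced by \(n^{1/2-\delta}\), with \(\delta\) of order \(1/(\sqrt\kappa\log(2q+2))\) (Theorem 4.6). Thus, for fixed \(\kappa\) and \(q\), a large-update method beats the small-update bound by a power of \(n\).

We also prove lower bounds, as \(\varepsilon\to0\), for the regular runs defined in Section 3.3. These include the runs in [1] with threshold \(\tau<1\), but not necessarily those using exact line search. The bounds match in order for \(\kappa\ge2\), \(q\ge5\), and in the leading constant as \(q\to\infty\) (Corollary 4.11). They also show that the improvement fails if \(q\) is unrestricted or if one equality constraint is allowed. Our subject is the complexity of the IPM itself; projected gradient methods already have dimension-free rates on the class without equality constraints.

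The closest upper bound known to us is that of Vladu [6]. He obtained \(\widetilde O(n^{1/3})\) iterations for quadratic optimization over the orthant when the Hessian is an M-matrix, using an entrywise positivity that is unavailable here. We know of no earlier iteration bound for CQSDO that depends on \(q\). Lower bounds for linear optimization include [7, 8].

Our key estimate is a matrix analogue of Meyers' higher integrability theorem [9]. Its proof uses the Schwarz lemma for analytic families, in the manner of Rochberg and Weiss [10]. The ratio \((\sqrt\kappa-1)/(\sqrt\kappa+1)\) appears for the same reason as in the decay of inverses of band matrices [11].

## 2. Properties of the kernel and barrier functions

We write \(E\) for the identity matrix and \(\|\cdot\|_\nu\) for the Schatten \(\nu\)-norm. Fix \(p\ge2\) and put
\[
\psi=\psi_p,\qquad \Psi(V)=\operatorname{Tr}\psi(V),\qquad g(t)=\frac{2(1+h(t)^2)}{(t+1)^2},\qquad z(t)=\max\{1,h(t)\}.
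\]
Both \(g\) and \(h\) decrease, \(g(1)=h(1)=1\), and \(h'=-\pi g/4\). Hence
\[
\psi'=t-gh^{p-1},\qquad
\psi''=1+gh^{p-1}\Bigl(\frac2{t+1}+\frac{\pi h}{(t+1)^2}\Bigr)+\frac\pi4(p-1)g^2h^{p-2}. \tag{3}
\]
In particular \(\psi(1)=\psi'(1)=0\) and \(\psi''\ge1\). Also, \(\psi_p(t)\) increases with \(p\).

**Lemma 2.1** (Lemma 2.3 in [1]; see [2, 4]): For every \(p\ge2\) and all \(V_1,V_2\succ0\),
\[
\operatorname{Tr}\psi_p\bigl((V_1^{1/2}V_2V_1^{1/2})^{1/2}\bigr)\le\tfrac12\bigl(\operatorname{Tr}\psi_p(V_1)+\operatorname{Tr}\psi_p(V_2)\bigr).
\]

**Lemma 2.2:** The following hold.

(i) \(\psi''(t)\le18p\,z(t)^{p+2}\).

(ii) If \(\Lambda\ge4\) and \(0<t\le\Lambda\), then
\[
\frac{1+|\psi'(t)|}{1+\Lambda}\le z(t)^{p+1}\le2(1+|\psi'(t)|).
\]

(iii) If \(0<\eta<1\) and \(|t'-t|\le\eta/(\pi z(t))\), then \(t'>0\) and \(z(t')\le z(t)/(1-\eta)\).

*Proof.* Part (i) follows from (3) and \(g\le4z^2\). For \(t\le1\) we have \(h^2/2\le g\le4h^2\), which gives (ii). For \(t\ge1\), use \(z=1\) and \(0\le\psi'\le t\). Finally, \(|(1/h)'|=\pi g/(4h^2)\le\pi\) on \((0,1]\). So \(1/z\) is \(\pi\)-Lipschitz and tends to zero at \(0\), which gives (iii). ∎

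We shall measure progress by a steeper member of the same family. For \(2<\nu\le4\), define
\[
p'=(\nu-1)(p+1)-1,\qquad \varphi=\psi_{p'},\qquad \Phi(V)=\operatorname{Tr}\varphi(V).
\]
Note that \(p'-p=(\nu-2)(p+1)\).

**Lemma 2.3:** For \(t\ne1\),
\[
z(t)^{p'-p}\le\varphi'(t)/\psi'(t)\le7z(t)^{p'-p}. \tag{4}
\]
Moreover, \(\psi\le\varphi\le7z^{p'-p}\psi\) and \(\varphi\le\varphi'\psi'\).

*Proof.* Put \(u=gh^{p-1}/t\). Since \(\log(g/t)\) and \(\log h\) have the same sign, we have \(h^{p'-p}=u^\lambda\) with \(0\le\lambda\le(p'-p)/(p-1)\le6\). Therefore
\[
\varphi'/\psi'=(u^{1+\lambda}-1)/(u-1).
\]
This lies between \(\max\{1,u^\lambda\}\) and \((1+\lambda)\max\{1,u^\lambda\}\), which proves (4). Integrating from \(1\) to \(t\) compares \(\varphi\) with \(\psi\). Convexity gives \(\varphi(t)\le\varphi'(t)(t-1)\), and \(|t-1|\le|\psi'(t)|\). ∎

## 3. Kernel function based IPMs for CQSDO

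### 3.1. The problem

We consider
\[
\min\{C\bullet X+\tfrac12X\bullet\Omega(X):\ A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},
\]
with dual slack \(S=C+\Omega(X)-\sum_iy_iA_i\).

For \(\kappa>1\), let \(\mathcal C(\kappa,q)\) be the class of problems with \(m=0\) such that \(\Omega\) has the form (2) and is self-adjoint and positive definite on \(S^n\), with condition number at most \(\kappa\). Put
\[
r=\frac{\kappa-1}{\kappa+1},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\text{so that}\qquad \rho+\rho^{-1}=\frac2r. \tag{5}
\]

### 3.2. The central path

The \(\mu\)-center is the strictly feasible solution of \(XS=\mu E\). For problems in \(\mathcal C(\kappa,q)\), it exists and is unique, because the objective is strongly convex.

Let \(D^2\) be the Nesterov–Todd scaling matrix of a strictly feasible pair. The scaled point is
\[
V=D^{-1}XD^{-1}/\sqrt\mu=DSD/\sqrt\mu,
\]
and \(V=E\) exactly at the \(\mu\)-center.

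### 3.3. The search directions and the algorithm

Write \(\Delta X=\sqrt\mu\,DD_XD\) and \(\Delta S=\sqrt\mu\,D^{-1}D_SD^{-1}\). The direction of [1] preserves feasibility and satisfies \(D_X+D_S=-\psi'(V)\). For \(m=0\), the system is
\[
D_S=D\,\Omega(DD_XD)\,D,\qquad D_X+D_S=-G,\qquad G=\psi'(V). \tag{6}
\]
Since \(D_X\bullet D_S\ge0\), we have \(\|D_X\|_2,\|D_S\|_2\le\|G\|_2\).

**Algorithm 1** ([1]).

**Step 0** Fix \(\theta,\tau\in(0,1)\) and \(\varepsilon>0\). Take \(\mu=1\) and a strictly feasible point with \(\Psi(V)<\tau\).

**Step 1** Stop if \(n\mu<\varepsilon\). Otherwise replace \(\mu\) by \((1-\theta)\mu\).

**Step 2** If \(\Psi(V)\le\tau\), return to Step 1.

**Step 3** Move along the search direction with a step size \(\alpha\in(0,1]\) that preserves strict feasibility. Return to Step 2.

Throughout, \(\theta\) and \(\tau\) are constants, and we count executions of Step 3. After such a step, the new scaled point \(V_+\) has the eigenvalues of \((A^{1/2}BA^{1/2})^{1/2}\), where \(A=V+\alpha D_X\) and \(B=V+\alpha D_S\).

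Call a run **\(\Lambda\)-regular** if, whenever Step 3 is executed,
\[
\lambda_{\max}(V)\le\Lambda,\qquad \Psi(V)\le\Lambda n,\qquad \alpha\|\psi'(V)\|_\infty\le\Lambda. \tag{7}
\]

**Lemma 3.1:** (i) Under (7), each of \(\|\alpha D_X\|_\infty\), \(\|\alpha D_S\|_\infty\) and \(\lambda_{\max}(V_+)\) is at most \(2\Lambda\).

(ii) Suppose that every step satisfies \(\alpha|\psi'(\lambda)|\le1\) for all eigenvalues \(\lambda<1\) of \(V\). Then \(\lambda_{\max}(V)\le\Lambda_0:=4/\sqrt{1-\theta}\) throughout the run.

*Proof.* From \(A,B\succ0\) we get \(-V\prec\alpha D_X\prec V-\alpha\psi'(V)\), and likewise for \(D_S\). If \(c=\lambda_{\max}(V-\alpha\psi'(V)/2)\), then \(A+B\preceq2cE\). Hence
\[
A^{1/2}BA^{1/2}\preceq2cA-A^2\preceq c^2E.
\]
Thus \(\lambda_{\max}(V_+)\le c\), which proves (i). In (ii), \(c\le\max\{\lambda_{\max}(V),3/2\}\). Before each update of \(\mu\), the inequality \(\Psi(V)<1\) gives \(\lambda_{\max}(V)<1+\sqrt2\). ∎

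The step sizes allowed in [1] decrease \(\Psi\) and satisfy \(\alpha\|\psi'(V)\|_2<\lambda_{\min}(V)\). After an update of \(\mu\) we have \(\Psi(V)\le1+n\Lambda_0^2/2\). These runs are therefore \(\Lambda\)-regular, with \(\Lambda\) depending only on \(\theta\).

## 4. Analysis and complexity of the algorithm

### 4.1. A Schatten norm bound for the search directions

Let \(0<\delta\le1/4\) and \(1/\nu=1/2-\delta\). For \(|\operatorname{Re}\zeta|\le1/2\), let \(\|\cdot\|_{[\zeta]}\) denote the Schatten norm with exponent \((1/2-\operatorname{Re}\zeta)^{-1}\). For \(A\in S^n\) with \(\|A\|_\nu=1\), define
\[
A_\zeta=\operatorname{sgn}(A)\,|A|^{\nu(1/2-\zeta)},
\]
taken to be zero on \(\ker A\). This is an entire function of \(\zeta\), and
\[
A_\delta=A,\qquad \|A_\zeta\|_{[\zeta]}=1,\qquad \operatorname{Tr}(A_\zeta A_{-\zeta})=1.
\]
The norms \(\|\cdot\|_{[\zeta]}\) and \(\|\cdot\|_{[-\zeta]}\) are dual.

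We use three classical results.

- The Riesz–Thorin theorem holds for Schatten classes [12].
- Triangular truncation is bounded in the Schatten norms with exponents in \([4/3,4]\) by an absolute constant \(c_0\) [13].
- If an entire function \(f\) of exponential type at most one is real and bounded by one in modulus on the real axis, then \(|f(ia)|\le\cosh a\) for real \(a\). This is due to Duffin and Schaeffer; see [14, Section 6.2].

**Lemma 4.1:** Let \(\delta\le R\le1/4\). Suppose that the matrix function \(F\) is analytic on \(|\zeta|\le R\), that \(\|F(\zeta)\|_{[\zeta]}\le M\) there, and that \(F(0),F(\delta)\in S^n\). Then
\[
\bigl|\,\|F(\delta)\|_\nu-\|F(0)\|_2\,\bigr|\le2M\delta/R.
\]

*Proof.* For \(\|B\|_\nu=1\), the function \(f(\zeta)=\operatorname{Tr}(F(\zeta)B_{-\zeta})\) is bounded by \(M\). The Schwarz lemma gives \(|f(\delta)-f(0)|\le2M\delta/R\). Taking \(B\) proportional to \(F(\delta)\) proves one inequality. Taking \(B_0\) proportional to \(F(0)\) proves the other. ∎

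For \(W\succ0\), define operators on complex matrices by
\[
\mathcal J(A)=WAW,\qquad \mathcal T=(\mathcal I+\mathcal J)^{-1},\qquad \mathcal M(A)=\mathcal T(W^{1/2}AW^{1/2}).
\]

**Lemma 4.2:** For every \(W\succ0\), the following hold.

(i) \(\mathcal M\) has norm at most \(1/2\) in every Schatten norm, and \(\mathcal T\) has norm at most \(c_0\) for exponents in \([4/3,4]\).

(ii) There is an absolute constant \(c_1\) such that, for \(A\in S^n\) with \(\|A\|_\nu=1\),
\[
\mathcal J(A)\bullet A_{-\delta}\ge-c_1\delta\,\|\mathcal J(A)\|_\nu.
\]

*Proof.* Work in an eigenbasis of \(W\), with eigenvalues \(w_i\). The operator \(\mathcal M\) multiplies the \((i,j)\) entry by
\[
\frac{\sqrt{w_iw_j}}{1+w_iw_j}=\int_{\mathbb R}\frac{(w_iw_j)^{\mathrm is}}{2\cosh\pi s}\,ds.
\]
This proves the first bound. The operator \(\mathcal T\) multiplies that entry by
\[
\frac1{1+w_iw_j}=\int_0^\infty\mathbf 1_{\{w_i<s/w_j\}}\,\frac{ds}{(1+s)^2}.
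\]
For fixed \(s\), order the \(2n\) numbers \(w_i\) and \(s/w_j\). The indicator is then a submatrix of a triangular truncation pattern. This proves (i).

For (ii), scale \(W\) so that \(B=\mathcal J(A)\) has \(\|B\|_\nu=1\). The function
\[
F(\zeta)=A_\zeta-\mathcal T(A_\zeta+B_\zeta)
\]
vanishes at \(\delta\), and \(\|F(\zeta)\|_{[\zeta]}\le1+2c_0\) for \(|\zeta|\le1/4\). By Lemma 4.1, \(\|F(0)\|_2\le8(1+2c_0)\delta\).

We have \(B_0+F(0)=\mathcal J(A_0-F(0))\), so these two matrices have nonnegative inner product. It follows that \(A_0\bullet B_0\ge-2\|F(0)\|_2\). Finally, the Schwarz lemma applied to \(\operatorname{Tr}(B_\zeta A_{-\zeta})\) gives \(B\bullet A_{-\delta}\ge A_0\bullet B_0-8\delta\). ∎

A positive factor in \(\Omega\) can be absorbed into \(D\) in (6). We may therefore assume that
\[
\Omega=\mathcal I+r\Gamma,
\]
where \(\Gamma\) is self-adjoint with spectrum in \([-1,1]\). Put \(L=\log(2q+2)\). The next lemma is the only place where the upper bound uses (2).

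**Lemma 4.3:** For complex symmetric \(A\) and \(|\operatorname{Re}\zeta|\le1/2\),
\[
\|\Gamma(A)\|_{[\zeta]}\le e^{L|\operatorname{Re}\zeta|}\|A\|_{[\zeta]}.
\]

*Proof.* Extend \(\Gamma\) to all complex matrices by \(A\mapsto\Gamma((A+A^T)/2)\). The extension is a contraction in \(\|\cdot\|_2\). By (2), it maps a matrix of rank one to a matrix of rank at most \(2q+2\). The singular value decomposition shows that its norm in \(\|\cdot\|_1\) is at most \(\sqrt{2q+2}\).

The extension is symmetric for the pairing \(\operatorname{Tr}(AB)\), so the same bound holds in \(\|\cdot\|_\infty\). Interpolation completes the proof. ∎

**Theorem 4.4:** There is an absolute constant \(c_2\in(0,1/4]\) with the following property. Let \(\delta=a/L\), where either

(a) \(a=c_2/\sqrt\kappa\) and \(q\) is arbitrary, or

(b) \(0<a<\log(1/\rho)\) and \(q\ge q_0(\kappa,a)\).

Then \(\delta\le1/4\). For every problem in \(\mathcal C(\kappa,q)\), every \(D\succ0\) and every \(G\in S^n\), the solution of the first two equations in (6) satisfies
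\[
\|D_X\|_\nu,\ \|D_S\|_\nu\le K\|G\|_\nu. \tag{8}
\]
The constant \(K\ge1\) depends only on \(\kappa\) and \(a\).

*Proof.* Take \(W=D^{-2}\). We first bound \((\Omega+\mathcal J)^{-1}\) in \(\|\cdot\|_\nu\). Let \(\|A\|_\nu=1\), and put
\[
B=\Omega(A)+\mathcal J(A),\qquad f(\zeta)=\operatorname{Tr}(\Omega(A_\zeta)A_{-\zeta}).
\]
Pairing \(B\) with \(A_{-\delta}\) and using Lemma 4.2(ii), we obtain
\[
(1+c_1\delta)\|B\|_\nu\ge f(\delta)-c_1\delta\|\Omega(A)\|_\nu. \tag{9}
\]
The function \(f\) is even because \(\Omega\) is self-adjoint. Also \(f(0)\ge1-r\ge1/\kappa\).

*Case (a).* Take \(R=1/(4L)\). By Lemma 4.3, \(\|\Omega(A_\zeta)\|_{[\zeta]}\le3\) for \(|\zeta|\le R\). Since \(f-f(0)\) has a double zero at \(0\), the Schwarz lemma gives \(f(\delta)\ge f(0)-96a^2\). Lemma 4.1 gives
\[
\|\Omega(A)\|_\nu\le\|\Omega(A_0)\|_2+24a\le\sqrt{2f(0)}+24a.
\]
As \(\delta\le a\le c_2\sqrt{f(0)}\), the right-hand side of (9) is at least
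\[
f(0)\bigl(1-96c_2^2-c_1c_2(\sqrt2+24c_2)\bigr).
\]
This is at least \(1/(2\kappa)\) if \(c_2\) is small enough.

*Case (b).* Put \(k(\omega)=\operatorname{Tr}(\Gamma(A_{\omega/L})A_{-\omega/L})\), so that \(f(\delta)=1+rk(a)\). By Lemma 4.3,
\[
|k(\omega)|\le e^{|\operatorname{Re}\omega|}\qquad\text{for }|\operatorname{Re}\omega|\le L/2.
\]
The function \(k\) is even and real on the real axis, hence also real on the imaginary axis.

Consider any sequence of problems and matrices \(A\) with \(q\to\infty\). By Montel's theorem, a subsequence of the functions \(k\) converges locally uniformly to an entire function with these properties on the whole plane. The Duffin–Schaeffer inequality, applied after rotating the variable, bounds the modulus of its value at \(a\) by \(\cosh a\). Hence, uniformly in all the data,
\[
f(\delta)\ge1-r\cosh a-o(1)\qquad(q\to\infty).
\]
By (5), \(1-r\cosh a>0\). Moreover, \(\|\Omega(A)\|_\nu\le1+e^a\) and \(\delta\to0\). So for large \(q\), the right-hand side of (9) is at least \((1-r\cosh a)/2\).

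In both cases, \((\Omega+\mathcal J)^{-1}\) has norm at most some \(K_0(\kappa,a)\) in \(\|\cdot\|_\nu\).

Now put \(P=DD_XD\). System (6) reads \((\Omega+\mathcal J)P=-W^{1/2}GW^{1/2}\). Therefore
\[
(\Omega+\mathcal J)(P+\mathcal M(G))=r\Gamma(\mathcal M(G)),
\]
and \(\|P\|_\nu\le\frac12(1+K_0e^a)\|G\|_\nu\). The same system can be written as \((\mathcal I+\mathcal J)P=-W^{1/2}GW^{1/2}-r\Gamma(P)\), which gives
\[
D_X=-(\mathcal I-\mathcal T)(G)-r\mathcal M(\Gamma(P)),\qquad D_S=-\mathcal T(G)+r\mathcal M(\Gamma(P)).
\]
Lemmas 4.2(i) and 4.3 now yield (8). ∎

### 4.2. The default step size and the upper bound

Let \(\delta\), \(\nu\) and \(K\) be as in Theorem 4.4. Our default step size is
\[
\alpha=\frac{c_*}{p\,(1+\|\psi'(V)\|_\nu)^{\gamma}},\qquad \gamma=\frac{p+2}{p+1}, \tag{10}
\]
where \(c_*\in(0,1]\) is sufficiently small in terms of \(K\) and \(\theta\). In this subsection, \(c\), \(C\) and the implied constants are positive and depend only on \(K\), \(\theta\) and \(\tau\).

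**Lemma 4.5:** Suppose that \(\lambda_{\max}(V)\le\Lambda_0\) and \(\Psi(V)>\tau\). Then the step (10) is strictly feasible, and
\[
\Phi(V_+)\le\Phi(V)-\frac cp\,\Phi(V)^{1-\gamma/\nu}.
\]

*Proof.* Let \(v_i\) be the ordered eigenvalues of \(V\). Put
\[
G_i=\psi'(v_i),\qquad \sigma=1+\|G\|_\nu,\qquad U=\|G\|_2^2+\|G\|_\nu^\nu.
\]
By (4) and Lemma 2.2(ii), \(\varphi'(v_i)G_i\) is comparable to \(G_i^2(1+|G_i|)^{\nu-2}\). Using Lemma 2.3 again, we get
\[
c_3U\le\operatorname{Tr}(\varphi'(V)G)\le C_3U,\qquad \tau<\Phi(V)\le C_3U, \tag{11}
\]
where \(c_3\) and \(C_3\) depend only on \(\theta\).

Let \(N\) be either \(D_X\) or \(D_S\), and let \(0\le s\le\alpha\). Lemma 2.2(ii) gives \(z(v_i)\le2\sigma^{1/(p+1)}\). By (8) and (10),
\[
\|sN\|_\infty\le\frac{2c_*K}{p\,z(v_i)}\qquad\text{for every }i.
\]
Let \(\lambda_i\) be the ordered eigenvalues of \(V+sN\). Weyl's inequality and Lemma 2.2(iii) show that, for small \(c_*K\), all \(\lambda_i\) are positive and
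\[
z(\lambda_i)^{p'+2}\le2z(v_i)^{p'+2}.
\]
Here we used \(p'+2\le5p\). This proves strict feasibility. Since \(p'+2=(p+2)+(\nu-2)(p+1)\), Lemma 2.2(ii) also gives
\[
\ell_i:=18p'z(\lambda_i)^{p'+2}\le C_4\,p\,\sigma^\gamma(1+|G_i|^{\nu-2}),
\]
with \(C_4\) absolute.

The function \(z\) is nonincreasing. By Lemma 2.2(i), applied with \(p'\), the divided difference \(\varphi'[\lambda_i,\lambda_j]\) is at most \(\ell_i+\ell_j\). In an eigenbasis of \(V+sN\), Hölder's inequality and (8) give
\[
\begin{aligned}
\frac{d^2}{ds^2}\Phi(V+sN)&=\sum_{i,j}\varphi'[\lambda_i,\lambda_j]N_{ij}^2\le2\sum_i\ell_i(N^2)_{ii}\\
&\le2C_4p\sigma^\gamma\bigl(\|N\|_2^2+\|G\|_\nu^{\nu-2}\|N\|_\nu^2\bigr)\le2C_4K^2p\sigma^\gamma U.
\end{aligned}
\]
Apply Lemma 2.1 with \(p'\), and then Taylor's formula. For small \(c_*\),
\[
\Phi(V_+)\le\Phi(V)-\tfrac12c_3\alpha U+C_4K^2c_*\alpha U\le\Phi(V)-\tfrac14c_3\alpha U.
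\]
Finally, \(\sigma\le1+U^{1/\nu}\le CU^{1/\nu}\) by (11). Hence \(\alpha U\ge(c/p)U^{1-\gamma/\nu}\), and (11) finishes the proof. ∎

**Theorem 4.6:** Let \(\delta\) be as in Theorem 4.4, and let \(2\le p\le2\sqrt n\). On every problem in \(\mathcal C(\kappa,q)\), Algorithm 1 with the step size (10) stops after
\[
O\Bigl(p\,n^{(\frac12-\delta)\frac{p+2}{p+1}}\log\frac n\varepsilon\Bigr)
\]
iterations. Its runs are \(\Lambda\)-regular, with \(\Lambda\) depending only on \(\theta\).

*Proof.* Since \(\alpha\|G\|_\infty\le1\), Lemma 3.1(ii) gives \(\lambda_{\max}(V)\le\Lambda_0\) throughout.

Just before an update of \(\mu\), every eigenvalue \(t\) of \(V\) has \(\psi(t)<1\). By (1), \(z(t)^p\le2p\), and hence \(z(t)^{p'-p}\le16p^2\). Lemma 2.3 gives \(\Phi(V)\le112p^2\).

The update increases each eigenvalue. On \((0,1]\) the function \(\varphi\) decreases, and on \([1,\infty)\) it is at most \(t^2/2\). After the update, therefore,
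\[
\Phi(V)\le\Phi_0:=112p^2+n\Lambda_0^2/2=O(n).
\]
By Lemma 4.5 and concavity, each inner iteration decreases \(\Phi^{\gamma/\nu}\) by at least \(c/p\). So there are \(O(pn^{\gamma/\nu})\) inner iterations per update. There are \(O(\log(n/\varepsilon))\) updates. Regularity follows from \(\Psi\le\Phi\le\Phi_0\). ∎

Formally setting \(\delta=0\) recovers the bound in [1].

**Corollary 4.7:** With \(p=2+\log n\), the bound in Theorem 4.6 becomes
\[
O\bigl(n^{1/2-\delta}\log n\log(n/\varepsilon)\bigr).
\]

### 4.3. The lower bounds

Start Algorithm 1 at the \(1\)-center and let it run without the stopping test. Write \(N(\varepsilon)\) for the number of iterations made before that test would first be met. If an inner loop does not terminate, the bounds below are trivial, so assume that \(\mu\to0\).

In this subsection, constants in \(O(\cdot)\) depend only on \(\kappa\) and \(\Lambda\). Constants in \(O_*(\cdot)\) may also depend on the problem. All estimates are for sufficiently small \(\mu\). Let \(u_1,u_2\) be the standard basis of \(\mathbb R^2\).

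**Lemma 4.8:** Consider a \(\Lambda\)-regular run in which \(X\) and \(S\) are block diagonal, with leading \(2\times2\) blocks \(Y\) and \(Z\). Suppose that, before and after each step,
\[
Y=u_1u_1^T+O_*(\sqrt\mu),\qquad Z=u_2u_2^T+O_*(\sqrt\mu),\qquad Y_{22},Z_{11}=O_*(\mu). \tag{12}
\]
Then
\[
Y_{12}+Z_{12}=O(\sqrt\mu). \tag{13}
\]
Suppose also that \(|Y_{12}|\ge M\sqrt\mu\) before each step, where \(M\) is sufficiently large in terms of \(\Lambda\). Then
\[
\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}\ge c(\Lambda)M.
\]

*Proof.* By Lemma 3.1(i), \(Y\bullet Z\le8\Lambda^2\mu\) before and after the step. Positive definiteness and (12) give
\[
Y\bullet Z\ge\frac{Y_{11}}{Z_{22}}Z_{12}^2+\frac{Z_{22}}{Y_{11}}Y_{12}^2+2Y_{12}Z_{12}=(Y_{12}+Z_{12})^2+O_*(\mu^{3/2}).
\]
This proves (13).

Let \(\widehat Y\) and \(\widehat Z\) be the changes of the two blocks in one step. Lemma 3.1(i) gives \(|\widehat Y\bullet\widehat Z|\le8\Lambda^2\mu\). By (12), the diagonal entries contribute only \(O_*(\mu^{3/2})\), so \(\widehat Y_{12}\widehat Z_{12}=O(\mu)\). By (13), \(\widehat Y_{12}+\widehat Z_{12}=O(\sqrt\mu)\). It follows that \(\widehat Y_{12}=O(\sqrt\mu)\).

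Thus every sufficiently late step decreases \(\log|Y_{12}|\) by at most \(O(1/M)\). When the stopping test is met, the last step was taken with \(\mu=O_*(\varepsilon)\). Indeed, after that step \(\Psi(V)\le\tau\), and this inequality survives only a bounded number of further updates. Hence \(|Y_{12}|=O_*(\sqrt\varepsilon)\) at that time, and the claim follows. ∎

The next construction uses a tree to transmit the motion of many eigenvalues to the single entry \(Y_{12}\).

**Theorem 4.9:** For \(\kappa>1\) and \(\Lambda\ge1\), there are \(c,M_0>0\) with the following property. Let \(d\ge2\) and \(k\ge1\) be integers with \((\rho\sqrt d)^k\ge M_0\), and let
\[
n=2+d+\dots+d^k.
\]
Then \(\mathcal C(\kappa,2d+1)\) contains a problem of order \(n\) on which every \(\Lambda\)-regular run from the \(1\)-center satisfies
\[
\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}\ge c\,n^{\frac12-\frac{\log(1/\rho)}{\log d}}.
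\]

*Proof.* **The problem.** Take the complete \(d\)-ary tree of depth \(k\), and write \(vi\) for the \(i\)-th child of \(v\). Give \(\mathbb R^n\) an orthonormal basis consisting of \(u_1\), \(u_2\) and one vector \(e_v\) for each non-root vertex. For the root \(o\), put \(e_o=(u_1+u_2)/\sqrt2\). Define
\[
L_i=\sum_{v\text{ not a leaf}}e_{vi}e_v^T,\qquad
\Omega(X)=X+\frac r{2\sqrt d}\sum_{i=1}^d\bigl(L_iXL_i^T+L_i^TXL_i\bigr).
\]
The \(L_i\) are partial isometries with orthogonal ranges. So \(X\mapsto\sum_iL_iXL_i^T\) and its adjoint have norm at most \(\sqrt d\) in \(\|\cdot\|_2\). Consequently \(\Omega\) is self-adjoint, has \(2d+1\) terms, and has spectrum in \([1-r,1+r]\). Put
\[
X^*=u_1u_1^T+\sum_{0<\operatorname{depth}(v)<k}e_ve_v^T,\qquad S^*=u_2u_2^T,\qquad C=S^*-\Omega(X^*).
\]

Let \(\mathcal V\) consist of the symmetric matrices that have a leading \(2\times2\) block, are diagonal elsewhere, and are constant on each level of the tree. This Jordan algebra contains \(E\) and \(C\), and it is invariant under \(\Omega\). By uniqueness, the centers and the search directions lie in \(\mathcal V\). Hence so do all iterates.

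Denote the leading blocks by \(Y,Z\), and the entries at level \(j\) by \(x_j,s_j\). Before and after each step,
\[
4\Lambda^2n\mu\ge X\bullet S=(X-X^*)\bullet\Omega(X-X^*)+X\bullet S^*+X^*\bullet S. \tag{14}
\]
All three terms on the right are nonnegative. This proves (12), and also \(s_j=O_*(\mu)\) for \(0<j<k\).

**Transmission along the tree.** Put
\[
\xi_0=e_o^T(X-X^*)e_o,\qquad \xi_j=d^{j/2}(x_j-x_j^*)\quad(1\le j\le k),\qquad \xi_{k+1}=0.
\]
The equation \(S-S^*=\Omega(X-X^*)\) becomes
\[
Z-u_2u_2^T=Y-u_1u_1^T+\tfrac r2\xi_1e_oe_o^T, \tag{15}
\]
\[
d^{j/2}s_j=\xi_j+\tfrac r2(\xi_{j-1}+\xi_{j+1})\qquad(1\le j\le k). \tag{16}
\]
The first row of (15), together with (12) and (13), gives
\[
r\xi_1/4=-2Y_{12}+O(\sqrt\mu),\qquad Y_{11}-1=-r\xi_1/4+O_*(\mu).
\]
Since \(\xi_0=(Y_{11}-1+Y_{22})/2+Y_{12}\), we obtain
\[
|\xi_0|+|\xi_1|=O(|Y_{12}|+\sqrt\mu).
\]
For \(0<j<k\), equations (5) and (16) give
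\[
\xi_{j+1}=-(\rho+\rho^{-1})\xi_j-\xi_{j-1}+O_*(\mu).
\]
The characteristic roots are \(-\rho\) and \(-1/\rho\). Therefore
\[
|\xi_{k-1}|+|\xi_k|=O\bigl(\rho^{-k}(|Y_{12}|+\sqrt\mu)\bigr). \tag{17}
\]

**The leaves.** The eigenvalue \((x_ks_k/\mu)^{1/2}\) of \(V\) has multiplicity at least \(d^k\ge n/2\). Before a step we have \(\Psi(V)\le\Lambda n\), and \(\psi_p\ge\psi_2\). Hence \(x_ks_k\ge c'\mu\), where \(c'>0\) depends only on \(\Lambda\). By (16),
\[
c'd^k\mu\le d^kx_ks_k=\xi_k\bigl(\xi_k+\tfrac r2\xi_{k-1}\bigr).
\]
Combining this with (17), and taking \(M_0\) large, we get
\[
|Y_{12}|\ge c''(\rho\sqrt d)^k\sqrt\mu.
\]
Apply Lemma 4.8 and use \(d^k\le n\le2d^k\). ∎

**Theorem 4.10:** Fix \(\kappa>1\) and \(\Lambda\ge1\). For all sufficiently large \(n\), each of the following classes contains a problem on which every \(\Lambda\)-regular run from the \(1\)-center satisfies
\[
\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}\ge c(\kappa,\Lambda)\sqrt n.
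\]

(i) The class \(\mathcal C(\kappa,2n-3)\).

(ii) The problems with \(\Omega=\mathcal I\) and one equality constraint.

*Proof.* For (i), take \(k=1\) and \(d=n-2\) in Theorem 4.9.

For (ii), put \(d=n-2\) and
\[
C=(u_2u_2^T-u_1u_1^T)\oplus0,\qquad A_1=(u_1u_2^T+u_2u_1^T)\oplus d^{-1/2}E,\qquad b_1=0.
\]
Strictly feasible points exist: take \(y_1=0\), the lower block \(E\), the value of \(Y_{12}\) required by the constraint, and \(Y_{11},Y_{22}\) large. As before, the iterates have the form \(X=Y\oplus xE\) and \(S=Z\oplus sE\).

Equation (14) holds with \(X^*=u_1u_1^T\) and \(S^*=u_2u_2^T\). Together with \(Z_{22}=1+Y_{22}\) and \(Z_{12}^2\le Z_{11}Z_{22}\), it gives (12). Feasibility gives
\[
\sqrt d\,x=-2Y_{12},\qquad y_1=Y_{12}-Z_{12},\qquad \sqrt d\,s=\sqrt d\,x-y_1.
\]
By (13), \(\sqrt d\,s=-4Y_{12}+O(\sqrt\mu)\). As for the leaves above, \(xs\ge c'\mu\). Hence \(|Y_{12}|\ge c''\sqrt{n\mu}\) for large \(n\), and Lemma 4.8 applies. ∎

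To compare the bounds, let \(\beta(\kappa,q)\) be the infimum of the numbers \(\beta\ge0\) with the following property. There are constants \(\theta,\tau,\Lambda\), and rules independent of \(\varepsilon\) for choosing \(p\) and the step sizes, such that all runs on \(\mathcal C(\kappa,q)\) are \(\Lambda\)-regular and take \(O(n^\beta\log(n/\varepsilon))\) iterations.

**Corollary 4.11:** There are absolute constants \(c,C>0\) such that
\[
\frac c{\sqrt\kappa\log q}\le\frac12-\beta(\kappa,q)\le\frac C{\sqrt\kappa\log q}\qquad(\kappa\ge2,\ q\ge5).
\]
For every fixed \(\kappa>1\),
\[
\lim_{q\to\infty}\Bigl(\frac12-\beta(\kappa,q)\Bigr)\log q=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\]

*Proof.* Corollary 4.7 gives \(1/2-\beta\ge a/\log(2q+2)\) in both cases of Theorem 4.4.

Now put \(d=\lfloor(q-1)/2\rfloor\). If \(\rho\sqrt d>1\), let \(k\to\infty\) in Theorem 4.9 to obtain
\[
1/2-\beta\le\log(1/\rho)/\log d.
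\]
If \(\rho\sqrt d\le1\), the same inequality follows from \(\beta\ge0\). Finally, \(\log(1/\rho)\le3/\sqrt\kappa\) for \(\kappa\ge2\). ∎

## 5. Conclusions

Without equality constraints, and with a bounded condition number, the number of terms in (2) controls the complexity of the large-update method of [1]. Such an operator increases rank by a factor of at most \(q\). This bounds the scaled Newton directions in a Schatten norm with exponent greater than two, and lowers the exponent of \(n\) by an amount of order \(1/(\sqrt\kappa\log(2q+2))\). For regular runs, the tree examples show that this order is optimal when \(\kappa\ge2\) and \(q\ge5\), and that the leading constant is optimal as \(q\to\infty\).

The exact value of \(\beta(\kappa,q)\) for fixed \(q\) remains open. It is also open whether the lower bounds hold with exact line search.
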